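# Resolution limits for evolutionary Doppler spectra: one record versus two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the moving edges of an evolutionary spectrum can be located. The model is that of mobile radio fading: a complex Gaussian process with a single spectral band and power-law edges, observed in white noise over the continuous time interval $[0,T]$. Its carrier frequency and bandwidth vary with Hölder smoothness $\beta\ge1$. From one record, no estimator of the carrier or of the edges beats the rate $T^{-\beta/(\beta+1)}$ suggested by the uncertainty principle, *even if there is no noise*. Short-time periodograms attain this rate as long as the noise does not mask the edges. The obstruction comes from the complex zeros of the sample path, and a second independent record removes it. For the Clarke–Jakes spectrum in noise of fixed level, the pointwise minimax rate from any fixed number $m\ge2$ of records is $T^{-\min\{5\beta/(4\beta+5),\,1\}}$, up to logarithmic factors. If the carrier is known, one record already gives this faster rate for the bandwidth.

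## 1 Introduction

A periodogram over a segment of length $N$ resolves frequencies to about $1/N$, and a changing spectrum does not permit long segments. This conflict is basic to time–frequency analysis. It is much less clear whether it is a limitation of the periodogram or of the data.

Von Sachs and Schneider [16] estimate the evolutionary spectrum of a locally stationary process [6] by wavelet thresholding of short-time periodograms. They note that the segment length fixes the resolution in advance (their Remark 4.2). Their test case is a Doppler spectrum from mobile radio [12], with sharp, moving edges above a very low noise floor.

Later theory has supported their view of the problem as two-dimensional smoothing. Neumann and von Sachs [15] removed the fixed segment length. Butucea, Meister and Rohde [4] proved asymptotic equivalence with bivariate white noise for smooth spectra bounded away from zero. The Doppler example lies outside this equivalence. Estimators of time warping and modulation are studied in [5] and [14], and parametric frequency estimation under Doppler spread in [9]. We know of no earlier determination of the resolution limit for such a spectrum.

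Suppose the edges move along $\beta$-Hölder curves, $\beta\ge1$. Over a segment of length $N$ they depart from a polynomial by $(N/T)^\beta$. Equating this with $1/N$ gives
$$N=T^{\beta/(\beta+1)}. \tag{1.1}$$
We call $1/N$ the *Heisenberg rate*. It is also the rate for a boundary in an image with $T$ randomly placed pixels [13].

Let the spectrum have one band and behave like the power $\alpha\in(-1,1)$ of the distance to an edge. With noise level $\sigma$, the signal-to-noise ratio within $1/N$ of the edge is of order
$$R=N^{-\alpha}/\sigma^2. \tag{1.2}$$
For $\sigma\le1$ and $R\ge1$ we prove the following about estimation at an interior time point.

* From **one record** the minimax rate is exactly $1/N$, however large $R$ is. This includes $\sigma=0$ (Theorem 4.4).
* From **two independent records**, with $\alpha\le0$ and $R\le N$, the minimax rate is $N^{-1}R^{-\beta/(2\beta+2-\alpha)}+T^{-1}$, up to logarithms. No fixed number of further records improves it (Theorems 5.3 and 5.4).
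* For $0<\alpha<1$ and $R\le N$, two records still gain a power of $R$, down to $T^{-1}$ and up to logarithms. Here we do not prove that our power is optimal.
* The conclusions for two records also hold for one record with known carrier.

Thus the *exponent* of the minimax rate can change when one observation is replaced by two independent copies. Kullback–Leibler divergences and Fisher information merely double, so the usual lower bounds built on them cannot detect this.

Our lower bound uses the zero-flipping ambiguity of one-dimensional phase retrieval [1], [17]. We show that reflecting a zero changes the law of the process by a bounded amount, uniformly over all scales. Related equivalences of Palm measures are known for determinantal processes [3].

The upper bound for two records combines three known ideas: the cross relation of blind channel identification [18], the $\bar\partial$ approach to the corona problem [10], and optimization over a confidence set [7]. Together they show that the demodulation error is nearly the boundary value of a holomorphic function. Its phase is therefore nearly monotone.

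The paper is organized as follows. Section 2 provides the wavelets and a lemma on almost holomorphic functions. Section 3 introduces the model and the local periodogram. Section 4 treats one record and Section 5 treats two. Section 6 returns to mobile radio propagation.

## 2 Analytic wavelets and almost holomorphic functions

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log T)^Cb$. Constants may depend on $S,\beta,L,u_0,m$ of Section 3, but not on $T$, $\sigma$ or the unknown curves. Throughout, $T$ is large.

### 2.1 Band-limited analytic wavelets

Fix an even function $0\le\chi\le1$ of Gevrey class $3/2$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\varphi$ and $\psi$ be the convolution kernels with transfer functions
$$\chi(\omega)\qquad\text{and}\qquad(\chi(\omega)-\chi(2\omega))\,1_{\{\omega<0\}}.$$
These kernels and their derivatives are $O(e^{-\sqrt{|s|}})$. Put $\varphi_y=y^{-1}\varphi(\cdot/y)$ and $\psi_y=y^{-1}\psi(\cdot/y)$. Each $\psi_y$ annihilates all frequencies $\omega\ge0$. If $\Lambda/\ell$ is a power of two, then
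$$\sum_{y=\ell,2\ell,4\ell,\dots,\Lambda}\psi_y\quad\text{has transfer function 1 on }[-1/\ell,-1/\Lambda]. \tag{2.1}$$

Let $F$ have polynomial growth on the line, with frequencies in a compact subset of $[-1/\Lambda,\infty)$. Then $F$ is entire, and for $y>0$ it satisfies the Poisson inequality
$$\log|F(x+iy)|\le\frac y\Lambda+\frac1\pi\int\frac{y\,\log|F(s)|}{(s-x)^2+y^2}\,ds. \tag{2.2}$$

### 2.2 Almost monotone phases

A bounded holomorphic function in the upper half-plane with smooth unimodular boundary values has a non-decreasing phase. We need a local and stable form of this fact.

Let $\Lambda\ge8\ell$ and $\Omega=\{z:|z|\le\Lambda,\ \operatorname{Im}z\ge0\}$. Write $d^2z$ for area measure. Let $k=\ell^{-1}k_1(\cdot/\ell)$, where $k_1$ is a fixed smooth kernel supported in $[-1,1]$ with integral one.

**Lemma 2.1:** *Let $w=e^{i\eta}$, with $\eta$ real and $\eta'$ bounded and Lipschitz. Suppose that $\|(k*w-w)'\|_\infty+\ell\|(k*w-w)''\|_\infty\le\varepsilon$. Let $W\in C^1(\Omega)$ satisfy $|W|\le M$, where $M\ge\Lambda/\ell$. Put*
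$$A(s)=\varepsilon+\int_\Omega\frac{|\bar\partial W(z)|\,d^2z}{(\ell+|s-z|)^2}+\int_{-\Lambda}^{\Lambda}\frac{|W(x)-w(x)|\,dx}{(\ell+|s-x|)^2},\qquad A^*=\int_{-\Lambda}^\Lambda\frac{A(s)\,ds}{\ell+|s|}.$$
*Then, with $C$ depending only on $k_1$,*
$$\eta'(0)\ge-C\left\{(1+\ell\|\eta'\|_\infty)A^*+\Lambda^{-1}\log M\right\}.$$

**Proof:** We have $A(s)\asymp A(0)$ for $|s|\le\ell$, so $A(0)\lesssim A^*$. If $\ell A(0)>1$ the assertion is trivial. Assume therefore that $\ell A(0)\le1$.

Let $F(\zeta)=\pi^{-1}\int_\Omega\bar\partial W(z)(\zeta-z)^{-1}d^2z$. Then $W-F$ is continuous on $\Omega$ and holomorphic inside. Convolve it with $k$ in the real direction, and add a constant so that the value at 0 becomes $w(0)$. The resulting function $h$ is holomorphic in the half-disc of radius $\Lambda/2$ and smooth up to the real axis. On that axis $h=w+E$, where $E(0)=0$ and
$$E=(k*w-w)+k*(W-w)-k*F+\text{const}.$$
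For $j=0,1,2$, the $j$-th derivative of $\int k(s)(\zeta-s)^{-1}ds$ is $O((\ell+|\zeta|)^{-1-j})$ off the real axis. Hence
$$|E'(s)|+\ell|E''(s)|\lesssim A(s). \tag{2.3}$$
Also $\int_\Omega|\bar\partial W|\lesssim\Lambda^2A(0)$, which gives $|h|\lesssim M+(\Lambda/\ell)^2\lesssim M^2$.

Now bound the subharmonic function $\log|h|$ at $iy$ by its Poisson integral over the half-disc of radius $\Lambda/4$. The arc contributes at most $Cy\Lambda^{-1}\log M$. On the diameter, the Poisson kernel is even in $s$ and at most $y/(\pi s^2)$.

For $|s|>\ell$ use $\log|h|\le|E|$ and integrate (2.3). This part contributes at most $CyA^*$. For $|s|\le\ell$ use
$$\log|h|\le\operatorname{Re}(\bar wE)+\tfrac12|E|^2=s\operatorname{Re}\big(\overline{w(0)}E'(0)\big)+O\big(s^2A(0)(\ell^{-1}+\|\eta'\|_\infty)\big).$$
The linear term integrates to zero, and the rest contributes at most $Cy(1+\ell\|\eta'\|_\infty)A(0)$.

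Divide by $y$ and let $y\downarrow0$. The assertion follows, because the Cauchy–Riemann equations give
$$\partial_y\log|h|(0)=-\eta'(0)-\operatorname{Im}\big(E'(0)/w(0)\big).\qquad■$$

## 3 Evolutionary spectra with moving edges

Let $Y$ be a centred, circularly symmetric, stationary complex Gaussian process with
$$\mathsf E\,Y(t+s)\overline{Y(t)}=\int_{-1}^1e^{i\omega s}S(\omega)\,d\omega.$$

**Definition 3.1:** *A record with carrier $\lambda_c$ and half-width $\lambda_m$ is an observation of*
$$dX(t)=\exp\Big(i\int_{t_0}^t\lambda_c(s/T)\,ds\Big)\,Y\Big(\int_{t_0}^t\lambda_m(s/T)\,ds\Big)\,dt+\sigma\,dB(t),\qquad0\le t\le T, \tag{3.1}$$
*where $B$ is an independent standard complex Brownian motion. Independent records share the two curves and have independent copies of $(Y,B)$.*

The law does not depend on the base point $t_0$. We take $t_0=u_0T$, where $u_0\in(0,1)$ is the point of interest. As $T\to\infty$, the signal covariance at times $uT\pm s/2$ converges to the Fourier transform of the evolutionary spectrum
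$$f(u,\lambda)=\frac1{\lambda_m(u)}\,S\Big(\frac{\lambda-\lambda_c(u)}{\lambda_m(u)}\Big).$$
The noise adds the floor $\sigma^2/(2\pi)$.

**Assumptions:**

(A1) $S\in C^1(-1,1)$. For some $\alpha\in(-1,1)$, $S(\omega)\asymp(1-|\omega|)^\alpha$ and $|S'(\omega)|\lesssim(1-|\omega|)^{\alpha-1}$.

(A2) Let $\beta\ge1$, $L>0$, and let $q$ be the largest integer strictly below $\beta$. The pair $(\lambda_c,\lambda_m)$ lies in the class $\Theta$ of pairs on $[0,1]$ with $|\lambda_c|\le L$ and $\frac12\le\lambda_m\le2$, whose $q$-th derivatives are Hölder of order $\beta-q$ with constant $L$.

(A3) $0\le\sigma\le1$ and $R\ge1$, with $N$ and $R$ as in (1.1) and (1.2).

The quantities $S,\beta,L,\sigma$ are known, and $\sigma$ may depend on $T$. Since $S$ is not normalized, the constants 1 in (A3) are immaterial.

**Remark 3.2** It suffices to estimate the lower edge $v=\lambda_c-\lambda_m$. Indeed, $\bar X$ is a record with density $S(-\omega)$ and lower edge $-\lambda_c-\lambda_m$, and the two edges determine both curves. We write the signal as
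$$e^{i\Phi(t)}U(\gamma(t)),\qquad\Phi(t)=\int_{t_0}^tv(s/T)\,ds,\qquad\gamma(t)=\int_{t_0}^t\lambda_m(s/T)\,ds. \tag{3.2}$$
Here $U(s)=e^{is}Y(s)$ has spectral density $S_0(\omega)=S(\omega-1)$ on $(0,2)$.

For a polynomial $p$, a segment $J$ and a frequency interval $\Xi$, we integrate the demodulated short-time periodogram and subtract the noise floor:
$$Q(p,J,\Xi)=\frac1{|J|}\int_\Xi\Big|\int_J\exp\Big(-i\xi t-i\int_{t_0}^tp\Big)\,dX(t)\Big|^2d\xi-\sigma^2|\Xi|. \tag{3.3}$$

## 4 Estimation from one record

### 4.1 Statistical behavior of the local periodogram

**Lemma 4.1:** *Assume (A1)–(A3). Let $|J|\asymp N$, $1/N\le b\le L+3$ and $|\Xi|\le10b$. Suppose that $e(t)=v(t/T)-p(t)$ has total variation $O(b)$ on $J$. There is $c_*>0$, depending only on $S$ and $L$, such that:*

*(i) if $\Xi\subset(-\infty,\inf_Je-b/2]$, then $P\{Q>c_*b^{1+\alpha}\}\le Ce^{-cNb}$;*

*(ii) if $\Xi\supset[\inf_Je-b/2,\ \sup_Je+b/2]$, then $P\{Q\le c_*b^{1+\alpha}\}\le Ce^{-cNb}$.*

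**Proof:** We may suppose that $Nb$ is large. The variable $Q+\sigma^2|\Xi|$ is the squared norm of a centred Gaussian vector in $L_2(\Xi,d\xi/|J|)$. Suppose the covariance of such a vector has
$$\text{trace}\lesssim b^{1+\alpha},\qquad\text{operator norm}\lesssim b^\alpha/N. \tag{4.1}$$
By Bernstein's inequality for weighted sums of exponential variables, the squared norm then deviates from its mean by $c_*b^{1+\alpha}/2$ with probability at most $2e^{-cNb}$. The noise part satisfies (4.1), because (A3) gives $\sigma^2\lesssim b^\alpha$.

The frequency $\omega$ of $U$ enters (3.3) through
$$F(\xi,\omega)=\int_J\exp i\Big(\int_{t_0}^te+\omega\gamma(t)-\xi t\Big)dt.$$
The derivative of this phase is $e+\omega\gamma'-\xi$, and it has variation $O(b+\omega)$ on $J$.

(i) For $\xi\in\Xi$ the derivative is at least $(b+\omega)/2$. Integration by parts gives $|F|\lesssim(b+\omega)^{-1}$. The trace of the signal covariance is therefore
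$$\mathsf EQ\lesssim\frac bN\int\frac{S_0(\omega)\,d\omega}{(b+\omega)^2}\lesssim\frac{b^\alpha}N.$$
Thus (4.1) holds and $\mathsf EQ\le c_*b^{1+\alpha}/2$.

(ii) Put $c_0=\min\{1/16,\,1/(2L+6)\}$, and keep only the frequencies $\omega\in[c_0b,2c_0b]$ of $U$. By Anderson's inequality this can only increase the probability in question. The retained spectral density is $O(b^\alpha)$, so (4.1) holds.

For $\xi\notin\Xi$, integration by parts gives $|F|\lesssim(b+\operatorname{dist}(\xi,\Xi))^{-1}$. By Plancherel's identity,
$$\int_\Xi|F|^2d\xi=2\pi|J|-O(1/b)\ge\pi|J|.$$
The mean is thus at least $\pi\int_{c_0b}^{2c_0b}S_0\ge2c_*b^{1+\alpha}$, which defines $c_*$. ■

### 4.2 Reflecting a zero

The process $Y$ is entire. Let $P^z$ be its Gaussian conditional law given $Y(z)=0$. For $\operatorname{Im}z>0$ put
$$b_z(t)=\frac z{\bar z}\cdot\frac{t-\bar z}{t-z}.$$
This factor is unimodular on the real line, and $b_z(0)=1$. Multiplication by it moves a zero from $z$ to $\bar z$.

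**Lemma 4.2:** *Assume (A1). Uniformly over $\operatorname{Im}z\ge1$, the law of $b_zY$ under $P^z$ has bounded Kullback–Leibler divergence with respect to $P^{\bar z}$.*

**Proof:** By stationarity and circular symmetry we may take $z=iy$ and ignore constant unimodular factors.

The Cameron–Martin space of $Y$ consists of the functions $\int e^{i\omega t}\mathsf f(\omega)\,d\omega$ with finite squared norm $\int|\mathsf f|^2/S$. Its elements vanishing at $\pm iy$ are exactly
$$(t\mp iy)\int_{-1}^1e^{i\omega t}h(\omega)\,d\omega,\qquad\mathsf f=i(h'\mp yh),$$
where $h$ is absolutely continuous, $h(-1)=h(1)=0$ and $\int|h'|^2/S<\infty$. Reflection of the zero leaves $h$ unchanged. So we must compare the Gaussian laws whose squared Cameron–Martin norms are $\int|h'\mp yh|^2/S$.

Rescale by $x=y\omega$ and put $d(x)=y-|x|$. Up to a common factor, the two norms become
$$a_\mp(h)=\int_{-y}^y\frac{|h'\mp h|^2}{s}\,dx,\qquad s\asymp d^\alpha,\qquad|s'/s|\lesssim1/d.$$
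The Cauchy–Schwarz inequality gives $|h|^2/s=O(d)$ at both ends. We may therefore integrate by parts:
$$a_+(h)-a_-(h)=2\int\frac{(|h|^2)'}s=2\int\frac{s'}s\cdot\frac{|h|^2}s. \tag{4.2}$$

Recover $h$ from $h'-h$ by integrating from the left end if $x\le1-y$, and from the right end otherwise. This gives $h/\sqrt s=K[(h'-h)/\sqrt s]$, with kernel
$$K(x,x')=e^{x-x'}\sqrt{s(x')/s(x)}\ \big(1_{\{x'<x\le1-y\}}-1_{\{x'>x>1-y\}}\big).$$
With $d_1=\min(d,1)$ we have
$$\int K(x,x')^2e^{|x-x'|}\,dx'\lesssim d_1(x).$$
For $d(x)\le1$ this follows from $\int_0^dr^\alpha dr\asymp d^{1+\alpha}$. For $d(x)>1$ it follows from
$$s(x')/s(x)\lesssim(1+|x-x'|)\big(1+d(x')^\alpha1_{\{d(x')<1\}}\big).$$
By Cauchy–Schwarz, the kernel $\Gamma$ of $KK^*$ then satisfies
$$|\Gamma(x,x')|\lesssim\sqrt{d_1(x)d_1(x')}\;e^{-|x-x'|/2}.$$

This has two consequences. First, $\|K\|\lesssim1$ by Schur's test, so $a_+\lesssim a_-$. The substitution $x\mapsto-x$ gives $a_-\lesssim a_+$. Second, the squared Hilbert–Schmidt norm of (4.2) relative to $a_-$ is at most a constant times
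$$\iint\frac{|\Gamma(x,x')|^2}{d(x)d(x')}\,dx\,dx'\lesssim\iint\frac{e^{-|x-x'|}\,dx\,dx'}{(1+d(x))(1+d(x'))}\lesssim\int\frac{dx}{(1+d(x))^2}\lesssim1.$$
Hence the eigenvalues $\mu_j$ of $a_+$ relative to $a_-$ lie in a fixed compact subset of $(0,\infty)$, and $\sum(\mu_j-1)^2\lesssim1$. The divergence equals $\sum(\mu_j-1-\log\mu_j)$, which is bounded. ■

Next we choose a random carrier that can absorb the phase of $b_z$. Let $\zeta_j$ be independent standard complex Gaussian variables, independent of $Y$, and put
$$G(x)=\operatorname{Im}\sum_{j\ge0}2^{-j}\zeta_j\,(x-i)^{-j-1}.$$
Almost surely, $G$ and each of its derivatives are bounded on the line. For a scale $n\ge2$ let
$$\nu(t)=n^{-1}G(t/n),\qquad Z(t)=\exp\Big(i\int_0^t\nu\Big)\,Y(t).$$

**Proposition 4.3:** *Assume (A1). There is $p_0>0$ such that, for every $n\ge2$ and every estimator $\hat\nu$ based on the whole path $(Z(t))_{t\in\mathbb R}$,*
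$$P\{|\hat\nu-\nu(0)|\ge1/(2n)\}\ge p_0.$$

**Proof:** We use two facts about Gaussian analytic functions. The first is the weighted Kac–Rice formula ([2], Chapter 6). For a bounded Borel set $\mathcal K$ and an event $F$,
$$\mathsf E\big[1_F\,\#\{z\in\mathcal K:Y(z)=0\}\big]=\int_{\mathcal K}\iota(z)\,\mathsf E^z[e_z1_F]\,d^2z. \tag{4.3}$$
Here $\iota$ is the intensity of the zeros, and $e_z=|Y'(z)|^2/\mathsf E^z|Y'(z)|^2$ is standard exponential under $P^z$. The $\zeta_j$ keep their law under $P^z$.

The intensity is $\iota=(4\pi)^{-1}\Delta\log\mathsf E|Y|^2$ (see [8], [11]). So $\pi\iota(x+iy)$ is the variance of the probability density proportional to $e^{-2y\omega}S(\omega)$. By (A1), $\iota(x+iy)\asymp y^{-2}$ for $|y|\ge1$.

The second fact is Sodin's Offord-type estimate ([11], Theorem 7.1.1). For any Gaussian analytic function and real $h\in C_c^2$, the sum of $h$ over the zeros deviates from its mean by more than $x$ with probability at most $C\exp(-cx/\|\Delta h\|_1)$, with absolute constants.

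Let $\mathcal K_n=\{|z-in|\le n/4\}$. Since $\|\Delta h\|_1$ is invariant under dilation, the number of zeros in $\mathcal K_n$ and its mirror image has a second moment bounded uniformly in $n$.

Suppose the assertion fails. Then there is a sequence of scales and estimators whose error events $F$ satisfy $P(F)\to0$. By (4.3) and Cauchy–Schwarz, there are points $z\in\mathcal K_n$ with
$$\mathsf E^z[e_z1_F]+\mathsf E^{\bar z}[e_{\bar z}1_F]\to0.$$
For every $\epsilon>0$ we have $P^z(F)\le\epsilon+\epsilon^{-1}\mathsf E^z[e_z1_F]$. Hence $P^z(F)\to0$, and likewise $P^{\bar z}(F)\to0$.

On $\{Y(z)=0\}$ consider the map
$$\mathcal T:\qquad Y\mapsto b_zY,\qquad\zeta_j\mapsto\zeta_j+2^{j+1}(z/n-i)^j.$$
It adds $2\operatorname{Im}(t-z)^{-1}=-(\arg b_z)'(t)$ to $\nu(t)$, so it leaves the path $Z$ unchanged. It increases $\nu(0)$ by $2\operatorname{Im}(-1/z)\ge8/(5n)$. The estimator must therefore fail either before or after $\mathcal T$ is applied:
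$$P^z(F)+P^z(\mathcal T^{-1}F)\ge1.$$

The shift of $(\zeta_j)$ has squared norm at most $16/3$. By Lemma 4.2, the image of $P^z$ under $\mathcal T$ thus has bounded divergence with respect to $P^{\bar z}$. So $P^{\bar z}(F)\to0$ implies $P^z(\mathcal T^{-1}F)\to0$, a contradiction. ■

### 4.3 The resulting minimax rate

**Theorem 4.4:** *Assume (A1) and (A2), and observe one record.*

*(a) For every $\sigma\ge0$,*
$$\inf_{\hat v}\ \sup_\Theta\ P\{|\hat v-v(u_0)|\ge c/N\}\ge c.$$
*This holds even if $\lambda_m\equiv1$ is known, and hence also for estimating $\lambda_c(u_0)$.*

*(b) Under (A3), there is an estimator based on (3.3) such that*
$$\sup_\Theta P\{|\hat v-v(t_0/T)|>x/N\}\le Ce^{-cx}\qquad(x>0),$$
*uniformly over $t_0\in[N,T-N]$.*

**Proof:** (a) Take $\lambda_m\equiv1$ and $\lambda_c(u)=\nu(Tu-t_0)$, with $n=C_0N$. The Hölder constant of $\lambda_c$ is $T^\beta n^{-\beta-1}=C_0^{-\beta-1}$ times that of $G$. For large $C_0$, the pair therefore lies in $\Theta$ with probability at least $1-p_0/2$. The record is a function of $Z$ and of independent noise. Condition on the noise and apply Proposition 4.3.

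(b) Let $I=[t_0-N,t_0+N]$. Consider the polynomials
$$p(t)=N^{-1}\sum_{j\le q}n_j\big((t-t_0)/N\big)^j,\qquad n_j\in\mathbb Z,\qquad\sup_I|p|\le L+3.$$
By Taylor's theorem and $\beta\ge1$, one of them, $p^*$, approximates $v(t/T)$ on $I$ with an error whose supremum and variation are $O(1/N)$.

Divide $I$ into a fixed number of equal segments $J$. By Markov's polynomial inequality we can choose this number so that every non-zero polynomial of degree at most $q$ has, throughout some $J$, modulus at least $9/10$ of its maximum on $I$.

At a level $b=2^j/N\le L+3$, $j\ge0$, say that $p$ *passes* if
$$Q(p,J,[-9b,-b])\le c_*b^{1+\alpha}<Q(p,J,[-b,b])\qquad\text{for all }J.$$
Let $b(p)$ be the largest level at which $p$ fails, or 0 if there is none. Let $\hat p$ minimize $b(p)$, and put $\hat v=\hat p(t_0)$.

For $p^*$ and large $Nb$ we have $|e|\le b/4$. Summing Lemma 4.1 over the levels gives
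$$P\{b(p^*)\ge x/N\}\le Ce^{-cx}.$$

Now let $d=\sup_I|p-p^*|$, with $Nd$ large, and take the level $b\in(d/5,2d/5]$. On some $J$, the function $e$ has constant sign, has variation $O(b)$, and satisfies $2b\le|e|\le6b$. If $e>0$, apply Lemma 4.1(i) to $[-b,b]$. If $e<0$, apply (ii) to $[-9b,-b]$. In both cases
$$P\{b(p)\le d/5\}\le Ce^{-cNd}.$$
For $x\ge1$ there are $O(x^{q+1})$ polynomials with $Nd\le x$. A union bound completes the proof. ■

## 5 Wavelet estimates from two records

In this section we assume (A1)–(A3) and $R\le N$. Put $\kappa=(1+\alpha)/2$, $\alpha_+=\max(\alpha,0)$, and
$$\ell=NR^{-1/(2\beta+2-\alpha)},\qquad\theta=(\ell/N)^{\beta+1}=\sigma\ell^{\alpha/2},\qquad\rho=\sigma\ell^{-1/2}=\theta\ell^{-\kappa}. \tag{5.1}$$
Then $N^{2/3}\le\ell\le N$ and $1/N\le\theta\le1$. Here $\ell$ is the finest time scale we use, and $\rho$ is the noise amplitude at that scale.

The coarsest scale $\Lambda$ is the largest number $2^j\ell$ not exceeding
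$$\min\{16\,\ell\,\theta^{-1/(1+\alpha_+)},\ T/\log^3T\}.$$
The rate to be proved is
$$r_T=\frac{\theta^{1/(1+\alpha_+)}}\ell+\frac1T=\frac{R^{-g}}N+\frac1T,\qquad g=\frac{\beta-\alpha_+}{(1+\alpha_+)(2\beta+2-\alpha)}. \tag{5.2}$$
By the choice of $\Lambda$,
$$(\theta/\ell)(\Lambda/\ell)^{\alpha_+}+1/\Lambda\lessapprox r_T. \tag{5.3}$$

### 5.1 The empirical wavelet coefficients

Apply Theorem 4.4(b) to the first record, for both edges, at all integer times in $[N,T-N]$. Call a pair in $\Theta$ a *candidate* if its edges are within $C_1\log T/N$ of these estimates. For large $C_1$, the true pair is a candidate with probability $1-O(1/T)$.

Let $\tilde v,\tilde\Phi,\tilde\gamma$ correspond to a candidate as in (3.2), and put $T_0=\min(u_0,1-u_0)T/16$. The empirical coefficients of record $j$ below the candidate's edge are
$$\check d_j(x,y)=\int_N^{T-N}\psi_y(x-\tilde\gamma(t))\,\tilde\gamma'(t)\,e^{-i\tilde\Phi(t)}\,dX_j(t),\qquad y=\ell,2\ell,4\ell,\dots,\Lambda.$$
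The integrals are defined pathwise by integration by parts. Call the candidate *accepted* if
$$|\check d_j(x,y)|\le\rho\,(\log T)^{C_2}\qquad\text{for }j=1,2,\text{ all these }y,\text{ and }|x|\le2T_0, \tag{5.4}$$
where $C_2$ is a sufficiently large constant. Our estimator is the highest accepted edge,
$$\hat v=\sup\{\tilde v(u_0):\text{the candidate is accepted}\}, \tag{5.5}$$
with $\hat v=0$ if none is accepted.

For the analysis let $V_j=\varphi_\ell*U_j$. Its frequencies lie in $[0,2/\ell]$. By (A1), for $z=x+iy$ with $y\ge0$,
$$\mathsf E|V_j(z)|^2\asymp(\ell+y)^{-2\kappa},\qquad\mathsf E|V_j'(z)|^2\lesssim(\ell+y)^{-2\kappa-2}. \tag{5.6}$$
For an interval $J$ with $|J|\le\ell$, the variance of $\int_JU_j$ is at most $\int S_0(\omega)\min(\ell,2/\omega)^2d\omega\lesssim\ell^{2-2\kappa}$.

Gaussian maximal inequalities now give an event $\mathcal E$, of probability $1-O(1/T)$, on which the true pair is a candidate and
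$$|U_j(s)|+\ell^\kappa|V_j(s)|\lesssim\log(T+|s|)\qquad(s\in\mathbb R), \tag{5.7}$$
$$\Big|\sigma\int_Je^{-i\Phi}dB_j\Big|\lessapprox\rho\ell,\qquad\Big|\int_JU_j\Big|\lessapprox\ell^{1-\kappa}.$$
The last two bounds hold for all intervals of length at most $\ell$ in $[0,T]$ and $[-T,T]$, respectively.

Put $\|h\|_*=\int(|h|+\ell|h'|)$. Integrating by parts on blocks of length $\ell$, we obtain on $\mathcal E$
$$\Big|\sigma\int he^{-i\Phi}dB_j\Big|\lessapprox\rho\|h\|_*,\qquad\Big|\int hU_j\Big|\lessapprox\ell^{-\kappa}\|h\|_*. \tag{5.8}$$
These bounds hold simultaneously for all Lipschitz $h$ on subintervals of length at least $\ell$.

We describe the error of a candidate in the coordinate $s=\gamma(t)$. For $|s|\le4T_0$ put
$$\eta=(\Phi-\tilde\Phi)\circ\gamma^{-1},\qquad w=e^{i\eta},\qquad\tau=\tilde\gamma\circ\gamma^{-1}.$$
In particular,
$$\eta'(0)=\big(v(u_0)-\tilde v(u_0)\big)/\lambda_m(u_0). \tag{5.9}$$

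On $\mathcal E$, both $\eta'$ and $\tau'-1$ are $O(\log T/N)$. By (A2), their $\beta$-Hölder constants are $O(T^{-\beta})=O(N^{-\beta-1})$. Interpolating between these bounds shows that $|\tau''|\lessapprox N^{-2}$, and that $w(N\,\cdot)$ has Hölder norm $\lessapprox1$ of order $\beta+1$.

Multiply $\eta'$ by a smooth cutoff at scale $T$, equal to 1 on $[-3T_0,3T_0]$ and supported in $[-4T_0,4T_0]$. This defines a unimodular $w$ on the whole line with the same bounds. Choose $k_1$ in Section 2.2 with vanishing moments of orders $1,\dots,q+1$, and put $w_0=\varphi_{4\ell}*w$. Taylor's theorem gives
$$\|(w-w_0)^{(j)}\|_\infty+\|(w-k*w)^{(j)}\|_\infty\lessapprox\theta\ell^{-j},\qquad j=0,1,2. \tag{5.10}$$

**Lemma 5.1:** *On $\mathcal E$, the true pair is accepted. Moreover, for every accepted candidate,*
$$w_0V_j=H_j+r_j,\qquad j=1,2,$$
*where $H_j$ has frequencies in $[-1/\Lambda,3/\ell]$. The remainder satisfies $|r_j(s)|\lessapprox\rho$ for $|s|\le T_0$, and $|r_j(s)|\lessapprox\log(T+|s|)$ for all $s$.*

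**Proof:** We show that for every candidate and all $|s_0|\le2T_0$,
$$|\check d_j(\tau(s_0),y)-\psi_y*(w_0V_j)(s_0)|\lessapprox\rho. \tag{5.11}$$

For the noise part of $\check d_j$, apply (5.8) to $h=\psi_y(x-\tilde\gamma)\,\tilde\gamma'e^{i(\Phi-\tilde\Phi)}$, which has $\|h\|_*\lessapprox1$. The signal part is
$$\int\psi_y(\tau(s_0)-\tau(s))\,\tau'(s)\,w(s)\,U_j(s)\,ds.$$
Here, and in $\psi_y*(w_0U_j)(s_0)$, the region $|s|>3T_0$ contributes less than any power of $1/T$. This follows from (5.7), the decay of $\psi$, and $\Lambda\le T/\log^3T$.

On $|s|\le3T_0$ the two integrands differ by $hU_j$, where
$$h(s)=\big[\psi_y(\tau(s_0)-\tau(s))\tau'(s)-\psi_y(s_0-s)\big]w(s)+\psi_y(s_0-s)\big(w(s)-w_0(s)\big).$$
The bounds on $\tau$ and (5.10) give $\|h\|_*\lessapprox1/N+\theta\lesssim\theta$. By (5.8), the difference is $\lessapprox\theta\ell^{-\kappa}=\rho$. Finally, $w_0(U_j-V_j)$ has only positive frequencies, so $\psi_y$ annihilates it. This proves (5.11).

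For the true pair, $w_0=1$ and $\psi_y*V_j=0$, so (5.4) holds for large $C_2$. For an accepted candidate put $r_j=\sum_y\psi_y*(w_0V_j)$. The bounds on $r_j$ follow from (5.4), (5.11) and (5.7). The frequencies of $w_0V_j$ lie in $[-1/(2\ell),3/\ell]$, so the assertion on $H_j$ follows from (2.1). ■

### 5.2 Extending the demodulation error to the half-plane

Lemma 5.1 suggests extending $w$ by $H_1/V_1$. This quotient may have poles at the zeros of $V_1$, which is the ambiguity exploited in Section 4.2. The second record lets us avoid them.

Write $V=(V_1,V_2)$. The two components are independent, so almost surely they have no common zero. Define
$$W=\frac{H_1\overline{V_1}+H_2\overline{V_2}}{|V|^2}.$$

**Proposition 5.2:** *With probability $1-O(1/T)$, simultaneously for all accepted candidates, we have $|W|\le T^7$ on $\Omega$ and*
$$|\bar\partial W|\lessapprox\theta\ell^{-2\kappa}\frac{|V'|}{|V|^3}\ \text{ on }\Omega,\qquad|W-w|\lessapprox\theta\Big(1+\frac{\ell^{-\kappa}}{|V|}\Big)\ \text{ on }[-\Lambda,\Lambda]. \tag{5.12}$$

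**Proof:** Work on $\mathcal E$. On the real line, $W=w_0-(r_1\overline{V_1}+r_2\overline{V_2})/|V|^2$. Lemma 5.1 and (5.10) give the second bound in (5.12).

Let $D=H_1V_2-H_2V_1$. Direct differentiation gives
$$\bar\partial W=D\;\overline{(V_1'V_2-V_2'V_1)}\,\big/\,|V|^4.$$
The unknown factor $w_0$ cancels in $D$: on the real line, $D=r_2V_1-r_1V_2$. Hence $|D|\lessapprox\theta\ell^{-2\kappa}$ on $[-T_0,T_0]$, and everywhere
$$\log\big(|D(s)|/(\theta\ell^{-2\kappa})\big)\le C\log(T+|s|).$$
Seen from a point of $\Omega$, the Poisson integral of $\log(T+|s|)$ over $|s|>T_0$ is $O(\Lambda T^{-1}\log T)=O(1)$. So (2.2) gives $|D|\lessapprox\theta\ell^{-2\kappa}$ throughout $\Omega$. This proves the first bound.

By (2.2) and (5.7), $|H_j|$ and $|V'|$ are at most $T$ on $\Omega$. Take a $T^{-6}$-net of $\Omega$ with $O(T^{14})$ points. The vector $V(z)$ is Gaussian in four real dimensions, so (5.6) gives $P\{|V(z)|<2T^{-5}\}\lesssim T^{-16}$. Outside a further event of probability $O(T^{-2})$, we thus have $|V|\ge T^{-5}$ on $\Omega$, and so $|W|\le T^7$. ■

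### 5.3 The rate of the resulting estimator

**Theorem 5.3:** *Assume (A1)–(A3) and $R\le N$. Suppose that we observe either two independent records, or one record with known carrier $\lambda_c$. Then there are estimators such that, for some constant $C$,*
$$\sup_\Theta P\big\{|\hat\lambda_c-\lambda_c(u_0)|+|\hat\lambda_m-\lambda_m(u_0)|>r_T(\log T)^C\big\}\longrightarrow0,$$
*with $r_T$ as in (5.2).*

**Proof:** Consider first two records. By Remark 3.2 it suffices to treat (5.5). On $\mathcal E$ the true pair is accepted, so $\hat v\ge v(u_0)$.

For the opposite inequality, apply Lemma 2.1 to each accepted candidate. We have $M=T^7$, $\ell\|\eta'\|_\infty\lessapprox1$, and $\varepsilon\lessapprox\theta/\ell$ by (5.10).

Let $\mathcal A$ be the value of $A^*$ when $\varepsilon$ is replaced by $\theta/\ell$, and $|\bar\partial W|$ and $|W-w|$ by the right-hand sides in (5.12). This random variable does not depend on the candidate. By (5.9), with probability $1-O(1/T)$,
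$$0\le\hat v-v(u_0)\lessapprox\mathcal A+1/\Lambda.$$

The norm of a non-degenerate Gaussian vector in four real dimensions has negative moments of every order below 4. Hölder's inequality and (5.6) therefore give, for $z=x+iy\in\Omega$,
$$\theta\ell^{-2\kappa}\,\mathsf E\frac{|V'(z)|}{|V(z)|^3}\lesssim\frac\theta\ell\Big(\frac{\ell+y}\ell\Big)^\alpha,\qquad\mathsf E\frac{\ell^{-\kappa}}{|V(x)|}\lesssim1.$$
Integrating these bounds yields
$$\mathsf E\mathcal A\lesssim(\theta/\ell)(\Lambda/\ell)^{\alpha_+}\log^2T.$$
Markov's inequality and (5.3) finish the proof for two records.

If the carrier is known, demodulate so that it is zero, and take $X_1=X$ and $X_2=\bar X$. Both are records with lower edge $-\lambda_m$, and their densities $S(\omega)$ and $S(-\omega)$ satisfy (A1). The only independence between records used above is that of $V_1$ and $V_2$. It still holds, since they depend on the disjoint frequency bands $[-1,-1+2/\ell]$ and $[1-2/\ell,1]$ of $Y$. ■

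### 5.4 Optimality

**Theorem 5.4:** *Assume (A1)–(A3) and $R\le N$, and observe a fixed number $m$ of independent records. Suppose that $\lambda_c\equiv0$ is known, or that $\lambda_m\equiv1$ is known, and let $\lambda$ be the other curve. Then*
$$\inf_{\hat\lambda}\ \sup\ P\{|\hat\lambda-\lambda(u_0)|\ge\delta\}\ge\tfrac14\qquad\text{for }\ \delta=cN^{-1}R^{-\beta/(2\beta+2-\alpha)}.$$
*If $\alpha\le0$, this also holds for $\delta=T^{-1}(\log T)^{-C}$. Thus, for $\alpha\le0$, the rate $r_T$ of Theorem 5.3 is minimax up to logarithmic factors.*

**Proof:** Start from $(\lambda_c,\lambda_m)=(0,1)$. Add $\epsilon\,a_0'(t)$ to the unknown curve $\lambda(t/T)$, for $0\le\epsilon\le1$, where $a_0(t_0)=0$.

Let $\Sigma_\epsilon(h)=\mathsf E|\int h\,dX|^2$. Let $\mathcal I_\epsilon$ be the squared Hilbert–Schmidt norm of $\partial_\epsilon\Sigma_\epsilon$ relative to $\Sigma_\epsilon$. It bounds the Fisher information of every finite-dimensional projection of a record. Hence the Hellinger distance between the two endpoint laws is at most $C\sqrt m\,\sup_\epsilon\mathcal I_\epsilon^{1/2}$. By the two-point argument it suffices to make this small while keeping $|a_0'(t_0)|\ge2\delta$.

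At a fixed $\epsilon$, demodulate and pass to the coordinate $s=\gamma(t)$. Let $\hat h(\omega)=\int h(s)e^{i\omega s}ds$ be the transform of the test function in this coordinate. Then
$$\Sigma_\epsilon(h)\gtrsim\|h\|_S^2:=\int|\hat h|^2(S+\sigma^2),$$
where $S$ is extended by zero. So we may bound $\mathcal I_\epsilon$ using the norm $\|\cdot\|_S$. The form $\partial_\epsilon\Sigma_\epsilon$ has kernel
$$i\,(a(s)-a(s'))\int e^{i\omega(s-s')}\tilde S(\omega)\,d\omega,\qquad a=a_0\circ\gamma^{-1}. \tag{5.13}$$
Here $\tilde S=S$ if the carrier is perturbed, and $\tilde S(\omega)=\omega S(\omega)$ if the half-width is.

a) Take $a_0(t)=c_1\theta\,a_1((t-t_0)/\ell)$, where $a_1\in C_c^\infty$, $a_1(0)=0$ and $a_1'(0)=1$. Since $\theta/\ell=(\ell/T)^\beta$, the perturbed pairs lie in $\Theta$ for small $c_1$. Fourier transformation of (5.13) gives
$$\mathcal I_\epsilon\lesssim\int|\hat a(\xi)|^2\mathcal J(\xi)\,d\xi,\qquad\mathcal J(\xi)=\int\frac{(\tilde S(\omega+\xi)-\tilde S(\omega))^2\,d\omega}{(S(\omega+\xi)+\sigma^2)(S(\omega)+\sigma^2)}.$$
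Within $2|\xi|$ of an edge, bound the last integrand by $2(S(\omega+\xi)+S(\omega))/\sigma^2$. Elsewhere in the band it is $O(\xi^2(1-|\omega|)^{-2})$, and elsewhere outside the band it vanishes. Hence
$$\mathcal J(\xi)\lesssim|\xi|^{1+\alpha}/\sigma^2+|\xi|.$$
Interpolation between $\|a\|_2$ and $\|a'\|_2$ gives $\int|\hat a|^2|\xi|^p\lesssim c_1^2\theta^2\ell^{1-p}$ for $0\le p\le2$. By (5.1),
$$\mathcal I_\epsilon\lesssim c_1^2\theta^2(\ell^{-\alpha}/\sigma^2+1)\le2c_1^2.$$
Since $a_0'(t_0)=c_1\theta/\ell=c_1N^{-1}R^{-\beta/(2\beta+2-\alpha)}$, the first assertion follows.

b) Let $\alpha\le0$ and $a_0(t)=2\delta(t-t_0)$. Then (5.13) is a multiple, of size $O(\delta)$, of the form $\int(|\hat h|^2)'\tilde S$. Here $h$ is supported in $[-T,T]$. Put $d=1-|\omega|$. We claim that, for $|\omega|<1$,
$$|\hat h(\omega)|^2+T^{-2}|\hat h'(\omega)|^2\lessapprox T\,(d+1/T)^{-\alpha}\,\|h\|_S^2. \tag{5.14}$$

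Choose an interval $J\subset[-1,1]$ of length $1/T$ containing $\omega$. On $J$ we have $S\gtrsim(d+1/T)^\alpha$. Since $\sigma^2\ge1/T$, we also have $|\hat h^{(j)}|\lesssim T^{j+1}\|h\|_S$, uniformly in $j$. So if $p$ is the Taylor polynomial of $\hat h$ at $\omega$ of degree $n=\lceil\log T\rceil$, then $\hat h-p$ and $(\hat h-p)'/T$ are $O(\|h\|_S)$ on $J$. The inequalities of Markov and Nikolskii give
$$\sup_J\big(|p|^2+T^{-2}|p'|^2\big)\lesssim n^6\,T\int_J|p|^2,$$
and (5.14) follows.

Split $\tilde S=\tilde S\chi(Td)+\tilde S(1-\chi(Td))$, and integrate by parts in the second term. The form becomes an integral of rank-one forms. By (5.14), its Hilbert–Schmidt norm is
$$\lessapprox T^{2+\alpha}\int_{0<d\le2/T}d^\alpha\,d\omega+T\int_{d\ge1/T}d^{-1}\,d\omega\lessapprox T.$$
Thus $\mathcal I_\epsilon^{1/2}\lessapprox\delta T$, which proves the second assertion. ■

## 6 Application to mobile radio propagation

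In the fading model of [12], $\lambda_m$ is proportional to the speed of the vehicle. A varying $\lambda_c$ describes oscillator drift or a common Doppler shift. Independent records idealize well separated antennas.

For the electric field under isotropic scattering, $S$ is the Clarke–Jakes density, proportional to $(1-\omega^2)^{-1/2}$. Here $\alpha=-1/2$, and a fixed positive noise level gives $R\asymp N^{1/2}$. After rescaling the data so that $\sigma\le1$, Theorems 4.4, 5.3 and 5.4 give the following pointwise minimax rates for every $\beta\ge1$. The last two hold up to logarithmic factors.

| Data | Unknown | Minimax rate |
|---|---|---|
| one record, fixed noise or none | carrier, or carrier and speed | $T^{-\beta/(\beta+1)}$ |
| a fixed number $m\ge2$ of records, fixed noise | carrier, speed, or both | $T^{-\min\{5\beta/(4\beta+5),\,1\}}$ |
| one record, fixed noise | speed only | $T^{-\min\{5\beta/(4\beta+5),\,1\}}$ |

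For $\beta=2$, one noise-free antenna determines the carrier at the rate $T^{-2/3}$, whereas two noisy antennas give $T^{-10/13}$ up to logarithms. The latter accuracy is reached for features of duration $\ell\asymp T^{8/13}$. The product of the two resolutions is $T^{-2/13}$, far below the area of a Heisenberg cell.

The magnetic-field spectrum in Section 5.1 of [16] has $\alpha=1/2$. In the model (3.1), with $\sigma^2\le N^{-1/2}$ and an unknown carrier, Theorem 4.4 shows that demodulated short-time periodograms are rate-optimal for one record. If the carrier is known, as in that example, and $R\le N$, Theorem 5.3 improves the rate to
$$N^{-1}R^{-(4\beta-2)/(12\beta+9)}+T^{-1},$$
up to logarithms.

The optimal exponent for $\alpha>0$ in Theorem 5.3 remains open, as do the exact logarithmic factors. We have not addressed adaptation to unknown $\beta$, or efficient computation of (5.5).

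## References

[1] E. J. Akutowicz, On the determination of the phase of a Fourier integral, I, *Trans. Amer. Math. Soc.* **83** (1956), 179–192.

[2] J.-M. Azaïs, M. Wschebor, "Level Sets and Extrema of Random Processes and Fields", Wiley, Hoboken, 2009.

[3] A. I. Bufetov, Y. Qiu, Determinantal point processes associated with Hilbert spaces of holomorphic functions, *Comm. Math. Phys.* **351** (2017), 1–44.

[4] C. Butucea, A. Meister, A. Rohde, Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, arXiv:2410.05751.

[5] M. Clerc, S. Mallat, Estimating deformations of stationary processes, *Ann. Statist.* **31** (2003), 1772–1821.

[6] R. Dahlhaus, Fitting time series models to nonstationary processes, *Ann. Statist.* **25** (1997), 1–37.

[7] D. L. Donoho, One-sided inference about functionals of a density, *Ann. Statist.* **16** (1988), 1390–1420.

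[8] N. Feldheim, Zeroes of Gaussian analytic functions with translation-invariant distribution, arXiv:1105.3929.

[9] M. Ghogho, A. Swami, T. S. Durrani, Frequency estimation in the presence of Doppler spread: performance analysis, *IEEE Trans. Signal Processing* **49** (2001), 777–789.

[10] L. Hörmander, Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.* **73** (1967), 943–949.

[11] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, "Zeros of Gaussian Analytic Functions and Determinantal Point Processes", Amer. Math. Soc., Providence, 2009.

[12] W. C. Jakes (ed.), "Microwave Mobile Communications", Wiley, New York, 1974.

[13] A. P. Korostelev, A. B. Tsybakov, "Minimax Theory of Image Reconstruction", Springer, New York, 1993.

[14] A. Meynard, B. Torrésani, Spectral analysis for nonstationary audio, arXiv:1712.10252.

[15] M. H. Neumann, R. von Sachs, Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra, *Ann. Statist.* **25** (1997), 38–76.

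[16] R. von Sachs, K. Schneider, Wavelet smoothing of evolutionary spectra by nonlinear thresholding, *Appl. Comput. Harmon. Anal.* **3** (1996), 268–282.

[17] A. Walther, The question of phase retrieval in optics, *Optica Acta* **10** (1963), 41–49.

[18] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification, *IEEE Trans. Signal Processing* **43** (1995), 2982–2993.
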